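# Quadratic convergence of the feasible primal-dual interior-point method without concavity: a sharp threshold for the barrier parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Silva, Soares, and Vicente proved that the Newton primal-dual interior-point method, with iterates strictly feasible for the inequalities, is locally q-quadratic when the binding inequality functions are concave. We determine the behavior of the same method without concavity.

Assume linear independence, second order sufficiency, and strict complementarity, and let the barrier parameter be $c>0$ times the squared KKT residual. We show that the method converges q-quadratically from all strictly feasible points near the solution if and only if $c\ge c_*$, where $c_*$ is an explicit measure of constraint curvature. For $c<c_*$ the worst-case rate is q-linear, with factor exactly $1-c/c_*$. A doubling rule for $c$ attains the q-quadratic rate without knowledge of $c_*$ and without additional linear solves.

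We also obtain the q-quadratic rate with the Mangasarian–Fromovitz condition in place of linear independence. This requires a suitably large $c$ and a starting point near the solution given by the analytic center of the multiplier set, with slacks that are large compared with the initial barrier parameter.

## 1 Introduction

El-Bakry et al. [2] and Yamashita and Yabe [16] established the local q-quadratic convergence of primal-dual interior-point methods for nonlinear programming under the classical assumptions: linear independence of the binding gradients (LICQ), second order sufficiency, and strict complementarity. The LICQ was later relaxed by Vicente and Wright [12], who perturb the Newton matrix, and by Yamashita and Yabe [17], who control the barrier parameter and the line search. In these methods nonlinear inequalities are handled through slack variables and need only hold in the limit.

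Fast convergence is harder to obtain when every iterate must satisfy the inequalities strictly. Gould, Orban, Sartenaer, and Toint [4] reached orders arbitrarily close to two with one Newton step per barrier parameter. Obara, Okuno, and Takeda [7] extended this to nonlinear equalities and manifolds, for barrier parameters with $\mu_k^2=o(\mu_{k+1})$. Other approaches change the iteration. The methods of Tits et al. [10] and Bakhtiari and Tits [1] use a second order correction and a separate multiplier update. Heeman and Forsgren [6] obtain higher orders from higher derivatives and further linear solves.

The closest work is that of Silva, Soares, and Vicente [8], who studied the plain feasible method: one Newton system, followed by a step along a straight line. Their Theorem 3.1 gives a q-quadratic rate under the classical assumptions if the binding inequality functions are concave. Without concavity, they assume that the primal steps do not become asymptotically orthogonal to the binding gradients. Since this is a hypothesis on the generated sequence, it leaves the rate undecided even for the minimization of a linear function over a disc.

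In this paper we remove the concavity assumption, with no change to the Newton step and no hypothesis on its angles. Write $\mu_k=\theta_k\|F_0(w_k)\|^2$, where $F_0$ is the KKT residual and $\theta_k$ is bounded. Under the classical assumptions we identify a number $c_*$ with the following properties.

- If $\theta_k\ge c>0$ and $c\ge c_*$, the rate is q-quadratic from every strictly feasible point near the solution. Our Theorem 3.1 proves this and contains the theorem of [8] as a special case.
- If $\theta_k\le c<c_*$, the rate is at best linear from a set of starting points that fills a fixed fraction of every small ball around the solution. If also $\sum_k\theta_k<\infty$, these runs converge to non-KKT points. So the theorem of [8] becomes false if concavity is simply deleted.

Unlike the failure found by Wächter and Biegler [13] for infeasible methods, this one occurs arbitrarily close to a nondegenerate solution. We also prove a q-quadratic rate under the Mangasarian–Fromovitz constraint qualification (MFCQ), for the restricted starting points and parameters described in the abstract.

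The idea that the barrier term can absorb the Taylor remainder of a constraint appears in [4, 7], where the remainder is of smaller order than the barrier term. Here the two have the same order, and their ratio decides the rate.

Section 2 states the algorithm. Section 3 proves the convergence theorem and gives an update of $\theta_k$ that does not use $c_*$. Section 4 shows that the threshold is sharp, Sect. 5 treats dependent gradients, and Sect. 6 comments on the scope of the results.

## 2 The feasible primal-dual interior-point method

The problem is
$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}
$$
with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^{m_h}$, $g:\mathbb R^n\to\mathbb R^{m_g}$, $m_h\ge0$, and $m_g\ge1$. Put $w=(x,y,z)$, $\ell(w)=f(x)+h(x)^\top y+g(x)^\top z$, and $s(x)=-g(x)$. We call $w$ *strictly feasible* if $s(x)>0$ and $z>0$; the equalities need not hold. With $S=\operatorname{diag}(s(x))$ and $Z=\operatorname{diag}(z)$, the KKT residual and its Jacobian are
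$$
F_0(w)=\begin{pmatrix}\nabla_x\ell(w)\\ h(x)\\ Sz\end{pmatrix},\qquad
J(w)=\begin{pmatrix}\nabla^2_{xx}\ell(w)&\nabla h(x)&\nabla g(x)\\ \nabla h(x)^\top&0&0\\ -Z\nabla g(x)^\top&0&S\end{pmatrix}.
$$
Vectors of this size are partitioned as $v=(v^x,v^y,v^z)$, and $\bar e=(0,0,e)$, where $e$ is the vector of ones. Norms are Euclidean and $B(w;\varepsilon)$ is an open ball.

**Algorithm 2.1** (Feasible primal-dual interior-point method [8])

Fix $c_1,c_2>0$ and a strictly feasible $w_0$. For $k=0,1,2,\dots$

*Step 1.* Set $\rho_k=\|F_0(w_k)\|$. Choose $\theta_k>0$ and put $\mu_k=\theta_k\rho_k^2$. Choose $\tau_k\in(0,1)$ with $1-\tau_k\le c_2\rho_k$.

*Step 2.* Solve
$$
J(w_k)\Delta w_k=-F_0(w_k)+\mu_k\bar e. \tag{2}
$$

*Step 3.* For each $i$, find $\bar\alpha_k^i\in(0,\infty]$ such that $s_i(x_k+a\Delta x_k)>0$ for $0\le a<\bar\alpha_k^i$ and
$$
s_i(x_k+\bar\alpha_k^i\Delta x_k)\le c_1\|\Delta w_k\|\,s_i(x_k)\qquad\text{if }\bar\alpha_k^i<1. \tag{3}
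$$
With $\alpha_k^z=\sup\{a\ge0: z_k+a\Delta z_k\ge0\}$, set
$$
\alpha_k=\min\{1,\ \tau_k\alpha_k^z,\ \tau_k\min_i\bar\alpha_k^i\}. \tag{4}
$$

*Step 4.* Set $w_{k+1}=w_k+\alpha_k\Delta w_k$.

All iterates are strictly feasible. Hence $\rho_k>0$, and the form of $\mu_k$ is no restriction. The exact step to the boundary is a valid $\bar\alpha_k^i$, and so is every inexact step allowed by conditions (9) and (11) of [8]. Our results hold for all admissible choices of $\tau_k$ and $\bar\alpha_k^i$.

When discussing a single iteration we omit $k$ and mark quantities at the next iterate by a superscript $+$. We write
$$
\pi_i=s_i(x)z_i,\qquad s_i[a]=s_i(x+a\Delta x),\qquad R_i(a)=g_i(x+a\Delta x)-g_i(x)-a\nabla g_i(x)^\top\Delta x .
$$
The last block of (2) reads
$$
-z_i\nabla g_i(x)^\top\Delta x+s_i\Delta z_i=\mu-\pi_i, \tag{5}
$$
and it yields the identity on which our analysis rests:
$$
z_i\,s_i[a]=(1-a)\pi_i+a\mu-a\,s_i\Delta z_i-z_iR_i(a). \tag{6}
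$$

## 3 Analysis of local convergence

Let $w_*=(x_*,y_*,z_*)$ be a KKT point of (1), let $\mathcal A=\{i:g_i(x_*)=0\}$, and let $J_*=J(w_*)$. The classical assumptions are the following.

**(A1)** The functions $f$, $g$, and $h$ have Lipschitz continuous second derivatives near $x_*$.

**(A2)** The matrix $[\nabla h(x_*)\ \ \nabla g_{\mathcal A}(x_*)]$ has full column rank.

**(A3)** We have $(z_*)_i>0$ for $i\in\mathcal A$, and $d^\top\nabla^2_{xx}\ell(w_*)d>0$ for every $d\neq0$ with $\nabla h(x_*)^\top d=0$ and $\nabla g_{\mathcal A}(x_*)^\top d=0$.

It is standard that $J$ is then Lipschitz continuous near $w_*$ and that $J_*$ is nonsingular [8, Lemmas 3.1 and 3.2].

To define the threshold, let $d(u)=(J_*^{-1}u)^x$ and, for $i\in\mathcal A$, set
$$
q_i(u)=\tfrac12(z_*)_i\,d(u)^\top\nabla^2g_i(x_*)\,d(u),\qquad U_i=\{u:\|u\|=1,\ u^z\ge0,\ u^z_i=0\}.
$$
Let $\mathcal N$ be the set of $i\in\mathcal A$ for which $g_i$ is not concave on any ball around $x_*$, and define
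$$
c_*=\max_{i\in\mathcal N}\ \max_{u\in U_i}\ q_i(u), \tag{7}
$$
with $c_*=-\infty$ if $\mathcal N=\emptyset$. The condition $u_i^z=0$ is equivalent to $\nabla g_i(x_*)^\top d(u)=0$. Thus $c_*$ measures the curvature of each binding constraint along directions tangent to it.

Below, $C$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$, are independent of the iterate. In Sects. 3 and 4 they may depend on an upper bound $c_3$ for $\theta_k$ unless we say otherwise.

The first lemma disposes of the multipliers and the nonbinding constraints, as in [8]. It does not need A2.

**Lemma 3.1** *Let A1 and A3 hold. Let $w$ be strictly feasible and let $\Delta w$ solve (2) with $\mu>0$. If $\|w-w_*\|$ and $\|\Delta w\|$ are small enough, then $\bar\alpha^i\ge1$ for $i\notin\mathcal A$ and $\alpha^z\ge1-C\|\Delta w\|$, with $C$ independent of $\mu$.*

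*Proof* For $i\notin\mathcal A$, the slack $s_i[a]$ is bounded away from zero on $[0,1]$, so (3) excludes $\bar\alpha^i<1$. Dividing (5) by $\pi_i$ gives
$$
\frac{\Delta z_i}{z_i}=-1+\frac{\mu}{\pi_i}+\frac{\nabla g_i(x)^\top\Delta x}{s_i}\ge-1-C\|\Delta w\|.
$$
For $i\in\mathcal A$, strict complementarity gives $z_i+\Delta z_i>0$. The bound on $\alpha^z$ follows. □

Next we record the usual Newton estimates. From now on $u=F_0(w)/\rho$, so that $\|u\|=1$ and $u_i^z=\pi_i/\rho>0$.

**Lemma 3.2** *Let A1–A3 hold and let $\theta\le c_3$. For strictly feasible $w$ close enough to $w_*$,*
$$
C^{-1}\|w-w_*\|\le\rho\le C\|w-w_*\|,\qquad\|\Delta w\|\le C\rho, \tag{8}
$$
*with $C$ independent of $c_3$. Moreover,*
$$
w^+-w_*=(1-\alpha)(w-w_*)+O(\alpha\rho^2),\qquad F_0(w^+)=(1-\alpha)F_0(w)+O(\alpha\rho^2), \tag{9}
$$
$$
z_iR_i(a)=a^2\rho^2\big(q_i(u)+O(\rho)\big)\qquad(i\in\mathcal A,\ 0\le a\le1). \tag{10}
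$$

*Proof* The bounds on $\rho$ follow from $F_0(w)=J_*(w-w_*)+O(\|w-w_*\|^2)$. By (2), $\|\Delta w\|\le2\|J(w)^{-1}\|\rho$ once $c_3\rho\|e\|\le1$. Also,
$$
\Delta w=-\rho J_*^{-1}u+O(\rho^2)=-(w-w_*)+O(\rho^2).
$$
This gives the first relation in (9), and the second is Taylor's formula combined with (2). Finally, $R_i(a)=\frac12a^2\Delta x^\top\nabla^2g_i(x_*)\Delta x+O(a^2\rho^3)$, while $\Delta x=-\rho\,d(u)+O(\rho^2)$ and $z_i=(z_*)_i+O(\rho)$. This proves (10). □

The central estimate is a lower bound on the step length that holds for arbitrary curvature.

**Lemma 3.3** *Let A1–A3 hold. There is $\kappa>0$ with the following property. For every $c_3>0$ there are $\kappa',\varepsilon>0$ such that, if $w\in B(w_*;\varepsilon)$ is strictly feasible and $\theta\le c_3$, then*
$$
\alpha\ge(1-\kappa\rho)\,\phi,\qquad\text{where}\quad\phi=\frac{\theta}{\max\{\theta,\ c_*+\kappa'\rho\}}. \tag{11}
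$$

*Proof* Let $i\in\mathcal N$, and let $\bar u$ be $u$ with the entry $u_i^z$ replaced by zero. By homogeneity,
$$
q_i(\bar u)\le c_*\|\bar u\|^2=c_*\big(1-(u_i^z)^2\big).
$$
As $q_i$ is Lipschitz continuous on the unit ball, $q_i(u)\le c_*+Lu_i^z$ with $L\ge0$ depending only on the problem. By (10), for a suitable $\kappa'$,
$$
z_iR_i(a)\le a^2\rho^2(c_*+\kappa'\rho)+L\rho\pi_i\le a\mu+L\rho\pi_i\qquad(0\le a\le\phi).
$$
The bound $z_iR_i(a)\le a\mu+L\rho\pi_i$ also holds for $i\in\mathcal A\setminus\mathcal N$, because then $R_i(a)\le0$. Substituting it in (6), we find for all $i\in\mathcal A$ that
$$
s_i[a]\ge s_i\big(1-a-|\Delta z_i|/z_i-L\rho\big)\qquad(0\le a\le\phi).
$$
If $\bar\alpha^i<\phi$, this inequality and (3) give
$$
1-\bar\alpha^i\le c_1\|\Delta w\|+|\Delta z_i|/z_i+L\rho\le C\rho,
$$
where $C$ is independent of $c_3$ by (8). In either case $\bar\alpha^i\ge(1-C\rho)\phi$. Lemma 3.1, (4), and $\tau\ge1-c_2\rho$ complete the proof. □

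We can now prove the convergence theorem. The passage from a step length bound to a rate follows [8, 16].

**Theorem 3.1** *Let A1–A3 hold, and let $c_3>0$ and $0\le c\le c_3$. There are $\varepsilon,\nu>0$ such that every run of Algorithm 2.1 with strictly feasible $w_0\in B(w_*;\varepsilon)$ and $c\le\theta_k\le c_3$ is well defined and convergent, and has the following properties.*

*(i) If $c>c_*$, or if $c=c_*>0$, then $w_k\to w_*$ and, for all $k$,*
$$
\|w_{k+1}-w_*\|\le\nu\|w_k-w_*\|^2. \tag{12}
$$

*(ii) If $0<c<c_*$, then $w_k\to w_*$ and, for all $k$,*
$$
\|w_{k+1}-w_*\|\le\Big(1-\frac c{c_*}+\nu\|w_k-w_*\|\Big)\|w_k-w_*\|.
$$

*(iii) Whatever the value of $c_*$, $w_k\to w_*$ if $\sum_k\theta_k=\infty$.*

*Proof* For small $\varepsilon$, (8) and (9) give
$$
\|w_{k+1}-w_*\|\le(1-\alpha_k/2)\|w_k-w_*\|,\qquad\rho_{k+1}\le(1-\alpha_k/2)\rho_k. \tag{13}
$$
So the iterates stay in the ball, where $J$ is nonsingular. From (13) and (11),
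$$
\sum_k\alpha_k\rho_k\le2\rho_0,\qquad\theta_k\le C\alpha_k. \tag{14}
$$
The first inequality and (8) show that $\{w_k\}$ is a Cauchy sequence. The second, with (13), proves (iii).

If $c>c_*$, then $\phi_k=1$ for small $\varepsilon$. If $0<c\le c_*$, then $\phi_k\ge c/(c_*+\kappa'\rho_k)\ge c/c_*-C\rho_k$. Hence $1-\alpha_k\le C\rho_k$ in case (i), and $1-\alpha_k\le1-c/c_*+C\rho_k$ in case (ii). In both cases $\alpha_k$ is bounded away from zero, so $w_k\to w_*$ by (13). The rates follow from (8) and (9). □

For concave binding constraints $c_*=-\infty$, and part (i) with $c=0$ gives Theorem 3.1 of [8].

Although $c_*$ depends on the solution, the step lengths reveal when $\theta_k$ is too small. Consider the update
$$
\theta_{k+1}=\begin{cases}2\theta_k&\text{if }1-\alpha_k>\theta_k\rho_k,\\ \theta_k&\text{otherwise,}\end{cases} \tag{15}
$$
which needs no further function evaluation or linear solve.

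**Corollary 3.1** *Let A1–A3 hold and fix any $\theta_0>0$. There are $\varepsilon,\nu,K>0$ such that Algorithm 2.1 with (15) converges to $w_*$ from every strictly feasible $w_0\in B(w_*;\varepsilon)$, and (12) holds for all but at most $K$ indices $k$. In particular, the rate is q-quadratic.*

*Proof* Let $\bar\theta=\max\{\kappa,c_*+1\}$ and $c_3=\max\{\theta_0,2\bar\theta\}$. This is not circular, since $\kappa$ does not depend on $c_3$. For small $\varepsilon$ and $\bar\theta\le\theta_k\le c_3$, (11) gives $1-\alpha_k\le\kappa\rho_k\le\theta_k\rho_k$, so no doubling occurs. By induction, using (13), we have $\theta_0\le\theta_k\le c_3$ for all $k$, and Theorem 3.1(iii) gives convergence to $w_*$. There are at most $\log_2(c_3/\theta_0)$ doublings. At every other iteration $1-\alpha_k\le c_3\rho_k$, and (9) gives (12). □

## 4 The case below the threshold

We now show that the condition on $c$ cannot be relaxed. Below the threshold, a single constraint cuts every step. The iterates approach its boundary faster than they approach the solution, until the step length is governed by the ratio of $\theta_k$ to the curvature.

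**Theorem 4.1** *Let A1–A3 hold and let $0<c<b<c_*$. There are $\varepsilon>0$ and a nonempty open cone $\mathcal C$ such that every $w_0\in B(w_*;\varepsilon)$ with $F_0(w_0)\in\mathcal C$ is strictly feasible, and every run of Algorithm 2.1 from such a point with $\theta_k\le c$ satisfies*
$$
\liminf_{k\to\infty}\frac{\|w_{k+1}-w_*\|}{\|w_k-w_*\|}\ge1-\frac1b\limsup_{k\to\infty}\theta_k. \tag{16}
$$
*If also $\sum_k\theta_k<\infty$, the run converges to a point $w_\infty$ with $F_0(w_\infty)\ne0$.*

*Proof* Take $c_3=c$, so that (13) and (14) are available. By perturbing a maximizer in (7), choose $i\in\mathcal N$ and $\hat u\in U_i$ with $q_i(\hat u)>b$ and $\hat u^z_j>0$ for all $j\ne i$. Choose $r>0$ such that all unit vectors $u$ with $\|u-\hat u\|\le r$ satisfy $q_i(u)\ge b+r$ and $u_j^z\ge r$ for $j\neq i$. Define
$$
\gamma=\pi_i/\rho=u_i^z,\qquad t=\pi_i/\rho^2,\qquad\lambda=\rho+\gamma=\rho(1+t).
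$$
We first study one iteration near $w_*$ at which $\|u-\hat u\|\le r$ and $\lambda$ is sufficiently small. Constants may depend on $b$, $c$, and $r$.

*Upper bounds on the step length.* Since $s_i[\alpha]>0$, (6) and (10) give
$$
0<t(1-\alpha+C\alpha\rho)+\alpha\theta-b\alpha^2.
$$
In particular $b\alpha^2<t+\alpha\theta$. Using instead $\alpha\theta\le c$ and $\alpha^2\ge1-2(1-\alpha)$, we get $b-c<(t+2b)(1-\alpha)+C\gamma$. As $\gamma$ is small, these two inequalities imply
$$
\alpha\le\frac\theta b+\sqrt{\frac tb},\qquad 1-\alpha\ge\frac1{C(1+t)}=\frac{\rho}{C\lambda}. \tag{17}
$$

*Constraint $i$ determines the step.* For $j\in\mathcal A\setminus\{i\}$ we have $\pi_j\ge r\rho$, so $z_j|R_j(a)|\le C\rho\pi_j$ on $[0,1]$. Then (6) gives $s_j[a]\ge s_j(1-a-C\rho)$, and (3) gives $\bar\alpha^j\ge1-C\rho$. With Lemma 3.1, the numbers $\tau$, $\tau\alpha^z$, and $\tau\bar\alpha^j$ for $j\ne i$ are all at least $1-C\rho$. By (17), they exceed $\alpha$ when $\lambda$ is small. Therefore $\alpha=\tau\bar\alpha^i$ and $\bar\alpha^i<1$.

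By (5), $|\nabla g_i(x)^\top\Delta x|\le C\rho^2(t+\theta)$. So the derivative of $s_i[a]$ on $[0,\bar\alpha^i]$ is at most $C\rho^2(t+\theta+\alpha)$ in absolute value. Also $\bar\alpha^i-\alpha\le C\rho\alpha$. Applying (3) and then the first bound in (17), we obtain
$$
\pi_i^+\le C\rho\pi_i+C\rho^3\alpha(t+\theta+\alpha)\le C\rho^3(t+\theta^2). \tag{18}
$$

*The direction of the residual is almost preserved.* By (9) and (17),
$$
F_0(w^+)=(1-\alpha)\rho\,\big(u+O(\alpha\lambda)\big).
$$
Hence $\rho^+\ge\rho/(C(1+t))$ and $\|u^+-u\|\le C(\alpha\rho+\gamma)$. With (18) this gives
$$
\gamma^+\le C\lambda(\gamma+\rho\theta^2),\qquad t^+\le C\lambda(1+t)(t+\theta^2). \tag{19}
$$
Since $\theta^2\le C\alpha$ by (14), we have $\gamma^+\le(\gamma+\alpha\rho)/4$ for small $\lambda$. Adding the bound on $\rho^+$ from (13),
$$
\lambda^+\le\lambda-\tfrac14(\alpha\rho+\gamma),\qquad\text{and so}\qquad\|u^+-u\|\le C(\lambda-\lambda^+). \tag{20}
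$$

Now let
$$
\mathcal C=\big\{v:\ v^z>0,\ \big\|v/\|v\|-\hat u\big\|<r_0\big\},
$$
which is a nonempty open cone. If $w_0$ is near $w_*$ and $F_0(w_0)\in\mathcal C$, each product $s_j(x_0)(z_0)_j$ is positive. One of its factors is positive by strict complementarity, so $w_0$ is strictly feasible. Furthermore $\lambda_0\le r_0+C\varepsilon$. For small $r_0$ and $\varepsilon$, induction with (20) shows that $\lambda_k\le\lambda_0$ and $\|u_k-\hat u\|\le r_0+C\lambda_0\le r$. Thus (17)–(20) hold at every iteration.

*The ratio $t_k$ tends to zero.* While $t_k\ge1$ we have $\rho_k\le\gamma_k$, and (19) gives, for a constant $M$,
$$
\gamma_{k+1}\le M\gamma_k^2,\qquad t_{k+1}\le M\gamma_kt_k^2.
$$
Take $r_0\le1/(2M)$ and suppose that $t_k\ge1$ for all $k$. Then $M\gamma_k\le2^{-2^k}$, so $\log_2t_{k+1}\le2\log_2t_k-2^k$. It follows that
$$
2^{-k}\log_2t_k\le\log_2t_0-k/2,
$$
which is negative for large $k$. This contradiction shows that $t_k<1$ for some $k$.

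When $t_k\le1$, (19) gives
$$
t_{k+1}\le C\rho_k(t_k+\theta_k^2). \tag{21}
$$
For small $\varepsilon$ this implies $t_{k+1}\le1$, so (21) holds from then on, and we may assume $C\rho_k\le1/4$. By (14), $\rho_k\theta_k^2\le C\alpha_k\rho_k\to0$. Hence $t_k\to0$.

*Conclusion.* By (9), the quotient in (16) equals $1-\alpha_k+O(\alpha_k\rho_k)$. So (16) follows from (17), $t_k\to0$, and $\alpha_k\rho_k\to0$.

Suppose that $\sum_k\theta_k<\infty$. For large $k$, (21) gives $\sqrt{t_{k+1}}\le(\sqrt{t_k}+\theta_k)/2$. Thus $\sum_k\sqrt{t_k}<\infty$, and $\sum_k\alpha_k<\infty$ by (17). By (9), $\rho_{k+1}\ge(1-2\alpha_k)\rho_k$. Since every $\rho_k$ is positive, $\lim_k\rho_k>0$. The run converges by Theorem 3.1, and its limit has a nonzero residual. □

Because $F_0$ is a local diffeomorphism, these starting points occupy a fraction bounded away from zero of every small ball around $w_*$. Combining Theorems 3.1 and 4.1, and letting $b\uparrow c_*$, we obtain the announced characterization.

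**Corollary 4.1** *Let A1–A3 hold and let $\mu_k=c\|F_0(w_k)\|^2$ with $c>0$. Algorithm 2.1 converges q-quadratically to $w_*$ from all strictly feasible points in some neighborhood of $w_*$ if and only if $c\ge c_*$. If $c<c_*$, the supremum of*
$$
\limsup_{k\to\infty}\frac{\|w_{k+1}-w_*\|}{\|w_k-w_*\|}
$$
*over the runs starting in any sufficiently small ball around $w_*$ equals $1-c/c_*$.*

**Example 4.1** Minimize $-x_1$ subject to $\frac12(x_1^2+x_2^2-1)\le0$. Here $x_*=(1,0)$, $z_*=1$, and
$$
J_*=\begin{pmatrix}1&0&1\\0&1&0\\-1&0&0\end{pmatrix},\qquad d(u)=(-u_3,u_2),\qquad q_1(u)=\tfrac12(u_2^2+u_3^2).
$$
Thus $c_*=1/2$, and every $c\ge1/2$ gives a q-quadratic rate. For $c=1/10$, the value used in the experiments of [8], the worst-case factor is $4/5$. The more aggressive choice $\mu_k=\rho_k^3$ converges by (14), but by (16) it does so only sublinearly from the starting points of Theorem 4.1.

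## 5 The degenerate case

We now allow dependent binding gradients, assuming $\mathcal A\neq\emptyset$. Assumption A2 is replaced by the following.

**(A2′)** The MFCQ holds: $\nabla h(x_*)$ has full column rank, and some $d$ satisfies $\nabla h(x_*)^\top d=0$ and $\nabla g_{\mathcal A}(x_*)^\top d<0$. Moreover, $(y_*,z_*)$ is the analytic center of the multiplier set, that is, it maximizes $\sum_{i\in\mathcal A}\log z_i$ over all Lagrange multipliers at $x_*$.

Under the MFCQ the multiplier set is compact [3], so its analytic center exists whenever some multiplier is strictly complementary. Its role for barrier methods is studied by Wright and Orban [15]. Assumptions A2 and A3 imply A2′, and we require A3 only at the analytic center.

Let $\mathcal K=\ker J_*$, and let $\bar w$ be the orthogonal projection of $w$ onto $w_*+\mathcal K$. Part (iii) below is a known type of error bound [5], whose short proof we include.

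**Lemma 5.1** *Let A1, A2′, and A3 hold.*

*(i) $\mathcal K=\{(0,\eta,\zeta):\ \nabla h(x_*)\eta+\nabla g(x_*)\zeta=0,\ \zeta_i=0\text{ for }i\notin\mathcal A\}$.*

*(ii) There is a vector $\dot w$ with $J_*\dot w=\bar e$.*

*(iii) For $w$ near $w_*$, the point $\bar w$ is a KKT point with primal part $x_*$, and $C^{-1}\|w-\bar w\|\le\|F_0(w)\|\le C\|w-\bar w\|$.*

*Proof* If $J_*v=0$, the last two blocks give $\nabla h(x_*)^\top v^x=0$, $\nabla g_{\mathcal A}(x_*)^\top v^x=0$, and $v_i^z=0$ for $i\notin\mathcal A$. Multiplying the first block by $(v^x)^\top$ and using A3, we get $v^x=0$. The reverse inclusion in (i) is immediate.

If $J_*^\top v=0$, the same multiplication gives $v^x=0$. Then $v_i^z=0$ for $i\notin\mathcal A$, and $(0,v^y,-Z_*v^z)\in\mathcal K$. Optimality of the analytic center implies $\sum_{i\in\mathcal A}\zeta_i/(z_*)_i=0$ for all $(0,\eta,\zeta)\in\mathcal K$. Therefore $\bar e^\top v=0$, which proves (ii).

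By (i) and strict complementarity, $\bar w$ is a KKT point with primal part $x_*$. Hence
$$
F_0(w)=J_*(w-\bar w)+O(\|w-w_*\|\,\|w-\bar w\|).
$$
Since $w-\bar w\in\mathcal K^\perp$, (iii) follows. □

The matrix $J(w)^{-1}$ may now be unbounded near $w_*$. As in the degenerate analyses of [12, 14], we estimate separately the part of the step along the multiplier set. We also use a theorem of Stewart [9] and Todd [11], which goes back to Dikin: *if $V$ has full column rank, then $\|V(V^\top DV)^{-1}V^\top D\|$ is bounded uniformly over all positive definite diagonal matrices $D$.*

Write $\sigma=\min_is_i(x)$, and let $v^\perp$ be the projection of $v$ onto $\mathcal K^\perp$. By Lemma 5.1,
$$
\|v^x\|\le\|v^\perp\|,\qquad\|x-x_*\|\le C\rho,\qquad\sigma\le s_i\le C\rho\quad(i\in\mathcal A). \tag{22}
$$

**Lemma 5.2** *Let A1, A2′, and A3 hold. If $w$ is strictly feasible and both $\|w-w_*\|$ and $\rho^2/\sigma$ are small enough, then $J(w)$ is nonsingular, and $J(w)v=p$ implies*
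$$
\|v\|\le C\frac{\|p\|}\sigma,\qquad\|v^\perp\|\le C\frac{\rho\|p\|}\sigma,\qquad|s_iv_i^z|\le C\|p\|\quad(i\in\mathcal A).
$$

*Proof* Write $v=v^\perp+(0,\eta,\zeta)$ with $(0,\eta,\zeta)\in\mathcal K$. By (22), $J(w)(0,\eta,\zeta)=O(\rho\|v\|)$. Near $w_*$ we also have $\|v^\perp\|\le C\|J(w)v^\perp\|$. Thus
$$
\|v^\perp\|\le C(\|p\|+\rho\|v\|). \tag{23}
$$
Put $P=\|p\|+\rho^2\|v\|$, so that $\rho\|v^\perp\|\le CP$. Let $D=\operatorname{diag}(s_i/z_i)_{i\in\mathcal A}$. By (22), the second block of $J(w)v=p$ and the binding rows of its third block give
$$
\nabla h(x_*)^\top v^x=O(P),\qquad D\zeta_{\mathcal A}=\nabla g_{\mathcal A}(x_*)^\top v^x+O(P).
$$
Changing $v^x$ by $O(P)$, we obtain a vector $d$ with
$$
\nabla h(x_*)^\top d=0,\qquad D\zeta_{\mathcal A}=\nabla g_{\mathcal A}(x_*)^\top d+\xi,\qquad\|\xi\|\le CP.
$$

Let the columns of $V$ form a fixed basis of $\{\zeta'_{\mathcal A}:(0,\eta',\zeta')\in\mathcal K\}$. Lemma 5.1(i) implies $V^\top\nabla g_{\mathcal A}(x_*)^\top d=0$. Since $\zeta_{\mathcal A}$ lies in the range of $V$,
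$$
D\zeta_{\mathcal A}=DV(V^\top DV)^{-1}V^\top\xi .
$$
The Stewart–Todd theorem gives $\|D\zeta_{\mathcal A}\|\le CP$. This bound is trivial if the subspace is $\{0\}$.

As $\nabla h(x_*)$ has full column rank, $\|\eta\|\le C\|\zeta\|$. Therefore
$$
\|v\|\le C(\|p\|+\rho\|v\|)+C(\|p\|+\rho^2\|v\|)/\sigma.
$$
For small $\rho$ and $\rho^2/\sigma$, the terms in $\|v\|$ on the right can be absorbed. This proves the first bound and the nonsingularity, and it shows that $P\le C\|p\|$. The second bound follows from (23) and $\sigma\le C\rho$. The third follows from $|s_iv_i^z|\le|s_i\zeta_i|+C\rho\|v^\perp\|\le CP$. □

**Theorem 5.1** *Let A1, A2′, and A3 hold. There are $\varepsilon,\nu>0$ with the following property. Let $w_0\in B(w_*;\varepsilon)$ be strictly feasible, let $\sigma_0=\min_is_i(x_0)$, and let $\theta_k=\theta$ for all $k$, where*
$$
\frac1\varepsilon\le\theta\le\frac{\varepsilon\sigma_0}{\rho_0^2}. \tag{24}
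$$
*Then Algorithm 2.1 is well defined and converges q-quadratically to a KKT point $w_\infty=(x_*,y_\infty,z_\infty)$. More precisely, for all $k$,*
$$
\|w_{k+1}-w_\infty\|\le\nu\,\theta^2\Big(1+2^{-k}\frac{\rho_0}{\sigma_0}\Big)^2\|w_k-w_\infty\|^2.
$$
*The computable choice $\theta=\sqrt{\sigma_0}/\rho_0$ satisfies (24) whenever $\rho_0^2\le\varepsilon^2\sigma_0$.*

*Proof* In this proof the constants are independent of $\theta$ and of the small number $\varepsilon$. Put
$$
\omega=\rho/\sigma,\qquad\beta=\mu/\sigma=\theta\rho\omega.
$$
Consider an iterate with $w\in B(w_*;2\varepsilon)$ and $\beta\le\varepsilon$. By (24), $w_0$ is such an iterate. From (22) and $\theta\ge1/\varepsilon$,
$$
\omega\ge1/C,\qquad\rho^2\le\varepsilon\mu\le\varepsilon^2\sigma,\qquad\rho\le C\varepsilon\beta,\qquad\mu\le C\beta\rho. \tag{25}
$$
In particular, Lemma 5.2 applies.

*The Newton step.* Let $v=\Delta w+(w-\bar w)-\mu\dot w$. By (2) and Lemma 5.1,
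$$
J(w)v=\big[J(w)(w-\bar w)-F_0(w)\big]+\mu\big(J_*-J(w)\big)\dot w=O(\rho^2+\varepsilon\mu)=O(\varepsilon\mu).
$$
Lemma 5.2 gives $\|v\|\le C\varepsilon\beta$, $\|v^\perp\|\le C\varepsilon\beta\rho$, and $|s_iv_i^z|\le C\varepsilon\mu$ for $i\in\mathcal A$. With (22) and (25), it follows that
$$
\|\Delta w\|\le C\varepsilon\beta,\qquad\|\Delta x\|\le C\rho,\qquad|s_i\Delta z_i|\le C\varepsilon\mu\quad(i\in\mathcal A). \tag{26}
$$

*The step length.* For $0\le a\le1$ we have $|R_i(a)|\le Ca^2\rho^2\le Ca\varepsilon\mu$. For small $\varepsilon$, (6) and (26) therefore give
$$
z_is_i[a]\ge(1-a)\pi_i+a\mu/2\qquad(i\in\mathcal A). \tag{27}
$$
By (3), $\bar\alpha^i\ge1-c_1\|\Delta w\|$ for $i\in\mathcal A$. Lemma 3.1, (25), and (26) then yield $1-\alpha\le C\varepsilon\beta\le1/2$. The nonbinding slacks stay away from zero, so (27) also gives $\sigma^+\ge\mu/C$.

*The next iterate.* We have
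$$
w^+-\bar w=(1-\alpha)(w-\bar w)+\alpha\mu\dot w+\alpha v.
$$
Projecting onto $\mathcal K^\perp$ and using Lemma 5.1(iii),
$$
\rho^+\le C(\mu+\varepsilon\beta\rho)=C\mu(1+\varepsilon\omega).
$$
Dividing by $\sigma^+$ gives $\omega^+\le C(1+\varepsilon\omega)$. By (25) we also get $\rho^+\le C\beta\rho$ and $\omega^+\le C\omega$. Hence, for small $\varepsilon$,
$$
\omega^+\le C+\omega/2,\qquad\beta^+=\theta\rho^+\omega^+\le C\beta^2\le\beta/2. \tag{28}
$$

*Conclusion.* By induction, $\beta_k\le2^{-k}\varepsilon$ and
$$
\|w_k-w_0\|\le C\varepsilon\sum_{j<k}\beta_j\le2C\varepsilon^2<\varepsilon.
$$
So the estimates above hold at every iteration, and $\{w_k\}$ converges. Since $\rho_k\to0$, Lemma 5.1(iii) shows that the limit $w_\infty$ is a KKT point with primal part $x_*$. By (26) and (28),
$$
\|w_{k+1}-w_\infty\|\le C\beta_{k+1}\le C\beta_k^2=C\theta^2\omega_k^2\rho_k^2.
$$
Finally, $\rho_k\le C\|w_k-w_\infty\|$, and (28) gives $\omega_k\le2C+2^{-k}\omega_0$. The last assertion of the theorem follows by substitution in (24). □

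Under the MFCQ, the condition $\rho_0^2\le\varepsilon^2\sigma_0$ excludes only a fraction $O(\delta)$ of the strictly feasible points of $B(w_*;\delta)$ as $\delta\to0$. Indeed, the excluded points lie in layers of width $O(\delta^2)$ along the binding constraints.

Without such a condition the Newton step need not be small. Consider minimizing $x_2+\frac12x_1^2$ subject to $-x_2\le0$ and $\frac12x_1^2-x_2\le0$. Here $x_*=0$ and the analytic center is $z_*=(\frac12,\frac12)$. At $x=(\delta,\delta^2)$ and $z=z_*$, solving (2) gives $\Delta z=(\frac3{22},-\frac3{22})$ for all $\delta,\mu>0$.

## 6 Concluding remarks

Under the classical assumptions, the plain feasible method needs neither concavity nor a second order correction to converge q-quadratically. It needs a barrier parameter of the order of the squared residual that is large enough to offset the curvature of the binding constraints. The rule (15) finds such a parameter automatically.

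The results are local and concern exact arithmetic, and we report no experiments. The slow phase in Theorem 4.1 may be preceded by fast iterations while $t_k\ge1$, so a run stopped at a fixed tolerance need not display it.

The sharp threshold is proved only under the LICQ. In the degenerate case we give sufficient conditions, and we do not treat starting points near multipliers other than the analytic center. Strict complementarity cannot be dropped for this iteration. For $\min\frac12x^2$ subject to $x\ge0$, with small $z_0=x_0>0$ and bounded $\theta_k$, one finds $x_{k+1}=x_k/2+O(x_k^3)$.
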